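# Weighted Least Squares for Shapley Interactions: A Short Proof via Products of Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value (SV) solves a weighted least square (WLS) problem, and KernelSHAP rests on this fact. Fumagalli et al. (2024) showed that the pairwise Shapley Interaction Index (SII) is likewise a limit of WLS solutions. Their proof inverts a Gram matrix in closed form and expands the inverse as one weight tends to infinity. In this work, we prove the same theorem in under a page, without computing any entry of that matrix or its inverse. The error of the WLS solution is the SII of its residual, and we control it by inserting two quadratic polynomials into the normal equations. The proof also yields a sharp rate of convergence. One of the two polynomials extends to every order, which proves both higher-order conjectures of Fumagalli et al.

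## 1. Introduction

The Shapley value (SV) (Shapley, 1953) divides the payout of a cooperative game among its players, and is widely used to explain machine learning models. The Shapley Interaction Index (SII) (Grabisch & Roubens, 1999) extends it to groups of players. Both involve exponentially many coalitions and are estimated in practice. KernelSHAP (Lundberg & Lee, 2017) estimates the SV by sampling the rows of a weighted least square (WLS) problem due to Charnes et al. (1988).

Fumagalli et al. (2024) found a corresponding WLS problem for interactions, on which their estimator KernelSHAP-IQ is built. Very small and very large coalitions receive a weight $\mu_\infty$. Their main result, Theorem 3.7, states that the solution at order two tends to the pairwise SII as $\mu_\infty\to\infty$.

Their proof takes about six pages. It evaluates the Gram matrix in terms of harmonic numbers, inverts it in a three-dimensional matrix algebra, and finds the limiting coefficient of each coalition. For coalitions of weight $\mu_\infty$ the leading terms cancel, so the next terms must be computed too. We show that all of these steps can be avoided.

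**Contribution.** We study the residual of the WLS problem instead of a formula for its solution. This gives:

1. **A short proof for pairwise SII:** We prove the theorem of Fumagalli et al. for every game and every $n\ge4$, with error $O(1/\mu_\infty)$ (Theorem 3.1). The proof uses only the definition of the SII, efficiency of the SV, and the normal equations.
2. **The higher-order conjectures:** We extend one step of this proof to every order (Proposition 3.3) and deduce their Conjectures 3.8 and 3.9 (Theorem 3.4). The pairwise proof is independent of this part.

**Related Work.** The closest work is Fumagalli et al. (2024), to whom the WLS problem, its weights, and all limit formulas below are due. We know of no other proof of their pairwise theorem. Thies et al. (2026) obtain a different regression estimator by reducing SII to SVs of subgames, and report the orders $k\ge3$ of KernelSHAP-IQ as still conjectural. Fumagalli et al. (2026) show that polynomial regression with the KernelSHAP weights recovers the SV.

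Our tools are classical. For least square values (Charnes et al., 1988; Ruiz et al., 1998), it is standard to subtract the optimality conditions of two players. This amounts to testing the residual against a difference $x_i-x_a$ of indicators. We test against products of such differences. Products over disjoint pairs are the Specht polynomials that span the harmonic multilinear polynomials (Filmus, 2016; Filmus & Mossel, 2019). Recognizing a least square estimator by a column space condition is familiar from Gauss–Markov theory (Zyskind, 1967). We borrow these ideas, but rely on no theorem from these works.

## 2. From Shapley Interactions to Least Squares

**Notations.** Let $N:=\{1,\dots,n\}$, and let $\nu:\mathcal P(N)\to\mathbb R$ be a game with $\nu(\emptyset)=0$. The sizes of $S,T,U$ are $s,t,u$, and $i$ and $ij$ abbreviate $\{i\}$ and $\{i,j\}$. Functions on $\mathcal P(N)$ are identified with vectors in $\mathbb R^{2^n}$. We put $x_i(T):=\mathbf 1_{i\in T}$ and $x_R:=\prod_{i\in R}x_i$. A function has *degree at most $k$* if it is a linear combination of the $x_R$ with $|R|\le k$.

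### 2.1. The Shapley Interaction Index

**Definition 2.1** (SII; Grabisch & Roubens, 1999). For $f:\mathcal P(N)\to\mathbb R$ and $S\subseteq N$, let

$$
\mathcal I_S[f]:=\sum_{U\subseteq N\setminus S}\frac{u!\,(n-s-u)!}{(n-s+1)!}\sum_{L\subseteq S}(-1)^{s-|L|}f(U\cup L).
$$

We write $\phi^{\rm SII}(S):=\mathcal I_S[\nu]$, and collect the values with $s=k$ in the vector $\phi^{\rm SII}_k$.

The SV is $\phi^{\rm SV}:=\phi_1^{\rm SII}$. It is *efficient*, i.e. $\sum_i\phi^{\rm SV}(i)=\nu(N)$ (Shapley, 1953).

Two known facts can be read off the definition. First, substituting $T=U\cup L$ gives the coalition form (cf. Fumagalli et al., 2023)

$$
\mathcal I_S[f]=\sum_{T\subseteq N}\omega_S(T)f(T),\qquad \omega_S(T):=(-1)^{s-\ell}\frac{u!\,v!}{(n-s+1)!},\tag{1}
$$

where, here and below,

$$
\ell:=|T\cap S|,\qquad u:=|T\setminus S|,\qquad v:=|N\setminus(T\cup S)|.
$$

Second, the SII extracts coefficients of top degree (cf. Grabisch et al., 2000):

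$$
\mathcal I_S[x_R]=\mathbf 1_{R=S}\qquad\text{for }|R|\le|S|.\tag{2}
$$

Indeed, if $R\ne S$, then $x_R$ ignores some player of $S$, so the inner sum in Definition 2.1 is $0$. If $R=S$, the inner sum is $1$. The outer weights add up to $1$, because each of the $n-s+1$ sizes $u$ carries total weight $1/(n-s+1)$.

### 2.2. The KernelSHAP-IQ Problem

We recall the problem of Fumagalli et al. (2024) for $k\ge1$ and $n\ge2k$. Let $\mathcal T_k:=\{T\subseteq N:k\le t\le n-k\}$. Given $\mu_\infty>0$, the diagonal matrix $\mathbf W_k$ has entries

$$
(\mathbf W_k)_{TT}:=\mu_k(t):=\begin{cases}\dbinom{n-2k}{t-k}^{-1}=\dfrac{(t-k)!\,(n-t-k)!}{(n-2k)!}&\text{if }T\in\mathcal T_k,\\[2mm] \mu_\infty&\text{otherwise.}\end{cases}
$$

Let $B_0=1,\ B_1=-\frac12,\dots$ be the Bernoulli numbers. The matrix $\mathbf X_k$ has one column for each set $S$ of size $k$, namely

$$
X_S:=\sum_{\emptyset\ne R\subseteq S}B_{k-|R|}\,x_R .
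$$

The response is $\mathbf y_k:=\nu-\hat\nu_{k-1}$, where $\hat\nu_{k-1}:=\sum_{m=1}^{k-1}\mathbf X_m\phi_m^{\rm SII}$ has degree at most $k-1$. For $k=2$ these definitions read

$$
X_{ij}=x_ix_j-\tfrac12(x_i+x_j)=-\tfrac12(x_i-x_j)^2,\qquad \mathbf y_2=\nu-\sum_{i\in N}\phi^{\rm SV}(i)\,x_i.\tag{3}
$$

## 3. Shapley Interactions via Products of Differences

In this section, we state the pairwise theorem and then its higher-order counterparts. Appendix A contains the complete proofs.

### 3.1. Pairwise Interactions

The following is Theorem 3.7 of Fumagalli et al. (2024), together with a rate.

**Theorem 3.1** (KernelSHAP-IQ, $k=2$). *Let $n\ge4$. For every $\mu_\infty>0$, the minimizer*

$$
\phi^*:=\operatorname*{arg\,min}_{\phi\in\mathbb R^{\binom n2}}\big\|\sqrt{\mathbf W_2}\,(\mathbf y_2-\mathbf X_2\phi)\big\|_2^2
$$

*is unique, and $\lim_{\mu_\infty\to\infty}\phi^*=\phi_2^{\rm SII}$. More precisely, $\|\phi^*-\phi_2^{\rm SII}\|_2=O(1/\mu_\infty)$ for each fixed game.*

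The idea is as follows. The error is the SII of the residual, and the residual is $\mathbf W_2$-orthogonal to every product $(x_i-x_a)(x_j-x_b)$. Products on four distinct players show that the coalitions in $\mathcal T_2$ contribute exactly zero to the error. Products on three distinct players show that the remaining coalitions contribute $O(1/\mu_\infty)$.

**Remark 3.2.** The rate cannot be improved in general. Let $n=4$ and $\nu(T)=\mathbf 1_{t=2}$, so that all SVs and pairwise SIIs are zero. By symmetry and uniqueness, all entries of $\phi^*$ equal one number $c$. It minimizes $6(1+2c)^2+18\mu_\infty c^2$, so $c=-2/(3\mu_\infty+4)$.

### 3.2. Higher-Order Interactions

For $|S|=k$ and $T\subseteq N$, we split the SII weights into two matrices,

$$
(\mathbf P_k)_{ST}:=\mathbf 1_{T\in\mathcal T_k}\,\omega_S(T),\qquad(\mathbf Q_k)_{ST}:=\mathbf 1_{T\notin\mathcal T_k}\,\omega_S(T).
$$

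For $|S|=|S'|=k$, we further define the symmetric matrix

$$
(\mathbf A_k)_{SS'}:=\omega_S(S')=\frac{(-1)^{k-|S\cap S'|}}{n-k+1}\binom{n-k}{k-|S\cap S'|}^{-1}.
$$

Products of $k$ differences link these matrices by an exact identity.

**Proposition 3.3.** *If $n\ge2k$, then $\mathbf A_k\mathbf X_k^\top\mathbf W_k=\mathbf P_k$ for every $\mu_\infty>0$.*

From it we obtain Conjectures 3.8 and 3.9 of Fumagalli et al. (2024), as parts (i) and (ii) below. Here $\preceq$ is the positive semidefinite order.

**Theorem 3.4** (KernelSHAP-IQ, any order). *Let $k\ge1$ and $n\ge2k$.*

*(i) The matrix $\mathbf X_k^\top\mathbf W_k\mathbf X_k$ is invertible, and its inverse tends to $\mathbf A_k$ as $\mu_\infty\to\infty$. In fact,*

$$
0\preceq(\mathbf X_k^\top\mathbf W_k\mathbf X_k)^{-1}-\mathbf A_k\preceq\mu_\infty^{-1}\,\mathbf Q_k\mathbf Q_k^\top .
$$

*(ii) With $\mathbf y_k^+(T):=\mathbf 1_{T\in\mathcal T_k}\,\mathbf y_k(T)$ and $\mathbf y_k^-:=\mathbf y_k-\mathbf y_k^+$,*

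$$
\phi_k^{\rm SII}=\mathbf Q_k\mathbf y_k^-+\lim_{\mu_\infty\to\infty}\operatorname*{arg\,min}_{\phi\in\mathbb R^{\binom nk}}\big\|\sqrt{\mathbf W_k}\,(\mathbf y_k^+-\mathbf X_k\phi)\big\|_2^2 .
$$

## 4. Limitations

Like the original statements, our results concern the WLS problem over all $2^n$ coalitions. They do not bound the error caused by sampling coalitions. For $k\ge3$ we prove the split representation as it was conjectured, so the term $\mathbf Q_k\mathbf y_k^-$ remains outside the regression.

## 5. Conclusion and Future Work

We derived the WLS representation of pairwise SII from two test functions in the normal equations. The first of them also explains the weights: $\mu_k$ is the factor that turns a sum of products of $k$ differences into the SII weights. This observation settles the higher-order conjectures. Two natural next questions are whether other weights outside $\mathcal T_k$ remove the split, and whether these test functions yield sampling guarantees.

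## A. Proofs

### A.1. Proof of Theorem 3.1

*Proof.* We proceed in three steps:

- Write the error as the SII of the residual.
- Show that the coalitions in $\mathcal T_2$ contribute zero.
- Show that the coalitions of weight $\mu_\infty$ contribute $O(1/\mu_\infty)$.

**The residual.** By (2) and (3), $\mathcal I_{ij}[\mathbf y_2]=\phi^{\rm SII}(ij)$ and $\mathcal I_{ij}[\mathbf X_2\phi]=\phi(ij)$ for every $\phi$. In particular $\mathbf X_2$ is injective, so $\phi^*$ is unique. Put

$$
r:=\mathbf y_2-\mathbf X_2\phi^*,\qquad e:=\phi_2^{\rm SII}-\phi^*,
$$

so that $e(ij)=\mathcal I_{ij}[r]$. By (3) and efficiency, $r(\emptyset)=r(N)=0$. Since $\omega_{ij}(N\setminus T)=\omega_{ij}(T)$, equation (1) becomes

$$
e(ij)=\sum_{T\in\mathcal T_2}\omega_{ij}(T)\,r(T)+\sum_{a\in N}\omega_{ij}(a)\,\big[r(a)+r(N\setminus a)\big].\tag{4}
$$

The normal equations state that

$$
\sum_{T\subseteq N}\mu_2(t)\,p(T)\,r(T)=0\tag{5}
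$$

for every $p$ in the column space of $\mathbf X_2$. This space contains every product of two differences, because (3), with $X_{ii}:=0$, gives

$$
(x_i-x_a)(x_j-x_b)=X_{ij}+X_{ab}-X_{ib}-X_{aj}\qquad\text{for all }i,j,a,b\in N.
$$

**Coalitions in $\mathcal T_2$.** Fix $S=ij$ and let

$$
g:=\sum_{a,b\in N\setminus ij,\ a\ne b}(x_i-x_a)(x_j-x_b),
$$

where the sum runs over ordered pairs. A term can be nonzero at $T$ only if two of its four players lie in $T$ and two do not. Hence $g$ vanishes outside $\mathcal T_2$. For $T\in\mathcal T_2$, recall that $u$ players of $N\setminus ij$ lie in $T$ and $v$ do not. Counting the nonzero terms gives:

| $\ell$ | $g(T)$ | $(n-4)!\,\mu_2(t)$ |
|---|---|---|
| $0$ | $u(u-1)$ | $(u-2)!\,v!$ |
| $1$ | $-uv$ | $(u-1)!\,(v-1)!$ |
| $2$ | $v(v-1)$ | $u!\,(v-2)!$ |

In each row, the last two entries multiply to $(-1)^\ell u!\,v!=(n-1)!\,\omega_{ij}(T)$. So (5) with $p=g$ says that the first sum in (4) is zero.

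**Coalitions of weight $\mu_\infty$.** For each $a\in N$, fix two other players $b\ne c$ and let

$$
h_a:=(x_a-x_b)(x_a-x_c).
$$

Then $h_a(T)=1$ if $T$ separates $a$ from both $b$ and $c$, and $h_a(T)=0$ otherwise. Outside $\mathcal T_2$, only $T=a$ and $T=N\setminus a$ do so. Thus (5) with $p=h_a$ reads

$$
r(a)+r(N\setminus a)=-\frac1{\mu_\infty}\sum_{T\in\mathcal T_2}\mu_2(t)\,h_a(T)\,r(T).
$$

Inserting this into (4) gives $e=\mathbf Kr/\mu_\infty$ for a matrix $\mathbf K$ that does not depend on $\mu_\infty$. Finally, $r=r_0+\mathbf X_2e$, where $r_0:=\mathbf y_2-\mathbf X_2\phi_2^{\rm SII}$ does not depend on $\mu_\infty$ either. Hence, once $\mu_\infty$ exceeds the operator norm $\|\mathbf K\mathbf X_2\|$,

$$
\|e\|_2\le\frac{\|\mathbf Kr_0\|_2}{\mu_\infty-\|\mathbf K\mathbf X_2\|}=O(1/\mu_\infty).\qquad\square
$$

### A.2. Proof of Proposition 3.3

*Proof.* Fix $S$ with $|S|=k$. For an injection $\sigma:S\to N\setminus S$, let $p_\sigma:=\prod_{i\in S}(x_i-x_{\sigma(i)})$. Summing over all such injections, put

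$$
g_S:=\frac{(n-2k)!}{(n-k+1)!}\sum_\sigma p_\sigma .
$$

**Values of $g_S$.** We have $p_\sigma(T)\ne0$ exactly when $\sigma$ maps $S\setminus T$ into $T\setminus S$ and maps $S\cap T$ into $N\setminus(T\cup S)$. In that case $p_\sigma(T)=(-1)^{k-\ell}$. Since $u-(k-\ell)=t-k$ and $v-\ell=n-t-k$, such injections exist only for $T\in\mathcal T_k$, and their number is then

$$
\frac{u!}{(t-k)!}\cdot\frac{v!}{(n-t-k)!}.
$$

Therefore

$$
\mu_k(t)\,g_S(T)=(\mathbf P_k)_{ST}\qquad\text{for all }T\subseteq N.\tag{6}
$$

**Expansion in the columns of $\mathbf X_k$.** Every monomial of $p_\sigma$ has exactly $k$ distinct variables, so $p_\sigma=\sum_{|S'|=k}p_\sigma(S')\,x_{S'}$. We claim that $x_{S'}$ may be replaced by $X_{S'}$ in this sum. By the definition of $X_{S'}$, it suffices to show

$$
\sum_{S'\supseteq R,\ |S'|=k}p_\sigma(S')=0\qquad\text{for }|R|<k.
$$

Such a set $R$ is disjoint from one of the $k$ pairs $\{i,\sigma(i)\}$. Exchanging these two players permutes the sets $S'\supseteq R$ and reverses the sign of $p_\sigma$, which proves the claim.

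By linearity, $g_S=\sum_{|S'|=k}g_S(S')X_{S'}$. Since $\mu_k(k)=1$, equation (6) gives $g_S(S')=(\mathbf A_k)_{SS'}$. So $g_S$ is row $S$ of $\mathbf A_k\mathbf X_k^\top$, and (6) is the asserted identity. $\square$

### A.3. Proof of Theorem 3.4

*Proof.* We omit the index $k$. By (1) and (2),

$$
(\mathbf P+\mathbf Q)\mathbf X=\mathbf I,\qquad(\mathbf P+\mathbf Q)\mathbf y=\phi^{\rm SII}.\tag{7}
$$

Thus $\mathbf X$ is injective and $\mathbf M:=\mathbf X^\top\mathbf W\mathbf X$ is positive definite.

**Part (i).** Let $\mathbf D:=\mathbf M^{-1}-\mathbf A$, which is symmetric. Proposition 3.3 and (7) give $\mathbf A\mathbf M=\mathbf P\mathbf X=\mathbf I-\mathbf Q\mathbf X$, so $\mathbf D=\mathbf Q\mathbf X\mathbf M^{-1}$. The proposition also gives $\mathbf Q\mathbf X\mathbf A=\mathbf Q\mathbf W^{-1}\mathbf P^\top=0$, because $\mathbf P$ and $\mathbf Q$ are supported on disjoint sets of columns. Hence

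$$
\mathbf D=\mathbf Q\mathbf X\mathbf D=\mathbf Q\mathbf X\mathbf D^\top=\mathbf Q\,(\mathbf X\mathbf M^{-1}\mathbf X^\top)\,\mathbf Q^\top .
$$

The matrix $\sqrt{\mathbf W}\,\mathbf X\mathbf M^{-1}\mathbf X^\top\sqrt{\mathbf W}$ is an orthogonal projection, so $0\preceq\mathbf X\mathbf M^{-1}\mathbf X^\top\preceq\mathbf W^{-1}$. It follows that

$$
0\preceq\mathbf D\preceq\mathbf Q\mathbf W^{-1}\mathbf Q^\top=\mu_\infty^{-1}\mathbf Q\mathbf Q^\top .
$$

**Part (ii).** The minimizer is $\mathbf M^{-1}\mathbf X^\top\mathbf W\mathbf y^+$, and the vector $\mathbf W\mathbf y^+$ does not depend on $\mu_\infty$. By part (i) and Proposition 3.3, the minimizer tends to $\mathbf A\mathbf X^\top\mathbf W\mathbf y^+=\mathbf P\mathbf y^+$. By (7),

$$
\mathbf Q\mathbf y^-+\mathbf P\mathbf y^+=(\mathbf P+\mathbf Q)\mathbf y=\phi^{\rm SII}.\qquad\square
$$
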